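# A Short Proof of Convexity for Two Relaxations of a Nonlinear Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flows driven by node potentials, as they occur in gas and water networks. Fügenschuh and Humpola relaxed the flow conservation constraints of this problem by slack variables that are complementary to the bounds. They showed that a locally optimal KKT point of the relaxation is globally optimal. Their proof uses a flow decomposition and nine cases. We replace it by one identity, in which a sum of nonnegative terms equals zero. We assume only that the arc laws are strictly increasing (and differentiable, where KKT points are concerned) and that the height factors are positive with product one around every cycle. The convexity of their domain relaxation follows at once. For connected, balanced networks with power laws and constant height, we also give a short proof of their convergence estimate for the potential adjustment algorithm.

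**Keywords:** Nonlinear Network Flow; Relaxations; Complementarity; Monotone Networks.

## 1 Introduction

In a gas or water network, the flow on a pipe is a nonlinear function of the potentials at its ends. Once all valves and compressors are set, one has to decide whether given supplies and demands can be met within the bounds on flows and potentials. A natural approach is to relax some constraints and minimize the total slack. If this is done with a local solver, one needs to know that the result is a global minimum.

Maugis [11] and Collins et al. [3] treated the problem without bounds by minimizing a convex energy. Building on this, Fügenschuh and Humpola [6] compared three relaxations. Their main structural result [6, Theorem 5] concerns the relaxation of flow conservation: despite its nonlinear equations and complementarity constraints, every locally optimal KKT point is globally optimal. The proof decomposes the difference of two solutions into paths and cycles, and examines nine sign patterns of the slacks at the ends of a path. A separate argument along circuits describes the potentials.

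A later journal treatment is [7]; our comparison is with the text of [6] only. Related uniqueness theorems are due to Vuffray, Misra, and Chertkov [15], who use an energy function, and to Singh and Kekatos [13], who use graph arguments. There each node has either a prescribed potential or a prescribed supply. In the relaxation, the active bounds are not known in advance.

We prove the theorem by subtracting the conservation equations of two solutions and multiplying by the weighted difference of their potentials. Every resulting term is nonnegative, so every term vanishes. This gives both the uniqueness of the flow and the complementarity conditions along the segment between the solutions. Nodes and arcs are handled together, and no flow decomposition, energy function, or duality theorem is needed.

The ingredients are classical. Pairing flows with potential differences is Tellegen's identity [14], and its use for uniqueness belongs to the theory of monotone networks of Duffin [5] and Minty [10]. Comparing two solutions term by term is the standard proof that a positive semidefinite linear complementarity problem has a convex solution set; see Cottle, Pang, and Stone [4, Section 3.1]. The node weights occur in [6], where they serve, among other things, to construct a feasible point. Our contribution is to observe that these ideas reduce the theorem to one identity.

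Sections 2 and 3 fix the setting, and Section 4.1 proves the main theorem. Section 4.2 shows that an auxiliary claim of [6], the uniqueness of the node slacks, is false; our proof does not use it. Section 5 reproves the theorems of [6] on the domain relaxation and on the potential adjustment algorithm. It is not needed for the main theorem.

## 2 Mathematical Background

Consider a problem $\min\{f(x): a_j(x)\le 0,\ b_l(x)=0\}$ with finitely many constraints. If all functions are differentiable, a feasible $x$ is a *KKT point* if there are multipliers $\lambda_j\ge0$ and $\mu_l\in\mathbb R$ such that $\lambda_ja_j(x)=0$ for all $j$, and the Lagrangian $L=f+\sum_j\lambda_ja_j+\sum_l\mu_lb_l$ satisfies $\nabla L(x)=0$. The following fact is standard; compare Lasserre [8].

**Lemma 1.** *If $f$ is linear and the feasible region is convex, then every local minimum and every KKT point is a global minimum.*

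*Proof:* Let $x$ be such a point and let $x'$ be feasible. For $0<t\le1$ the point $x_t=x+t(x'-x)$ is feasible, and
$$t\,(f(x')-f(x))=f(x_t)-f(x).$$
At a local minimum, the right side is nonnegative for small $t$. At a KKT point, it is at least $L(x_t)-L(x)=o(t)$, because $L\le f$ on the feasible region with equality at $x$. Divide by $t$ and let $t\to0$. □

## 3 The Network Model

Let $G=(V,E)$ be a finite directed graph without loops. Let $A$ be its incidence matrix, so that $(Aq)_v$ is the outflow minus the inflow of $q\in\mathbb R^E$ at $v$. Given supplies $s\in\mathbb R^V$, we seek flows $q$ and potentials $\pi$ within prescribed bounds such that
$$\Phi_e(q_e)=\pi_v-\gamma_e\pi_w\quad\forall\, e=(v,w)\in E,\qquad Aq=s. \tag{3.1}$$
Each $\Phi_e:\mathbb R\to\mathbb R$ is strictly increasing, and it is differentiable whenever we speak of KKT points. This includes the arc laws of [6],
$$\Phi_e(t)=\alpha_e\,t|t|^{k_e}+\tilde\beta_e,\qquad \alpha_e>0,\quad k_e\ge0. \tag{3.2}$$

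The factors $\gamma_e>0$ model differences in height. As in [6, Section 3.1], their product around every cycle is one, where an arc traversed backwards contributes $\gamma_e^{-1}$. Choose a root in each component, and let $g_v$ be the product of the factors along a path from the root to $v$. This product does not depend on the path, so
$$g_v>0\quad\forall\, v\in V,\qquad g_w=\gamma_e\,g_v\quad\forall\, e=(v,w)\in E. \tag{3.3}$$

To treat nodes and arcs alike, put $I=V\cup E$, $z_v=\pi_v$ and $z_e=q_e$. The bounds then read $\underline z_i\le z_i\le\overline z_i$ for $i\in I$.

## 4 Relaxing Flow Conservation

Each $i\in I$ receives two slack variables $\Delta_i^+,\Delta_i^-$. Write $d_i=\Delta_i^+-\Delta_i^-$, and let $d_V$ and $d_E$ be the node and arc parts of $d$. Problem (6.1) of [6] is

$$\min\ \sum_{i\in I}(\Delta_i^++\Delta_i^-)\quad\text{s.t.} \tag{4.1a}$$
$$\Phi_e(q_e)=\pi_v-\gamma_e\pi_w\qquad\forall\, e=(v,w)\in E, \tag{4.1b}$$
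$$A(q-d_E)-d_V=s, \tag{4.1c}$$
$$\underline z_i\le z_i\le\overline z_i,\quad \Delta_i^\pm\ge0\qquad\forall\, i\in I, \tag{4.1d}$$
$$\Delta_i^+(z_i-\underline z_i)=0,\quad\Delta_i^-(\overline z_i-z_i)=0\qquad\forall\, i\in I. \tag{4.1e}$$

### 4.1 The Feasible Region

**Lemma 2.** *Let $(q,\pi,\Delta)$ and $(\hat q,\hat\pi,\hat\Delta)$ be feasible for (4.1). Then $q=\hat q$, and $\Delta_i^\pm=\hat\Delta_i^\pm=0$ whenever $z_i\ne\hat z_i$.*

*Proof:* Put $u_v=g_v(\hat\pi_v-\pi_v)$ for $v\in V$, and $u_e=u_v-u_w$ for $e=(v,w)\in E$. By (3.3) and (4.1b),
$$u_e=g_v\bigl(\Phi_e(\hat q_e)-\Phi_e(q_e)\bigr).$$
Hence $u_i$ has the same sign as $\hat z_i-z_i$ for every $i\in I$. Subtract the two equations (4.1c) and take the inner product with $(u_v)_{v\in V}$. This gives
$$\sum_{e\in E}u_e(\hat q_e-q_e)+\sum_{i\in I}\Bigl(u_i\Delta_i^++(-u_i)\Delta_i^-+(-u_i)\hat\Delta_i^++u_i\hat\Delta_i^-\Bigr)=0. \tag{4.2}$$

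Every product in (4.2) is nonnegative. In the first sum, the two factors have the same sign. In the second, $\Delta_i^+>0$ forces $z_i=\underline z_i\le\hat z_i$, so $u_i\ge0$, while $\Delta_i^->0$ forces $z_i=\overline z_i\ge\hat z_i$, so $u_i\le0$. Exchanging the two solutions covers the other two products.

Thus every product is zero. Since $u_i\neq0$ whenever $z_i\ne\hat z_i$, both claims follow. □

The next theorem contains [6, Theorem 5].

**Theorem 1.** *Under the assumptions of Section 3, the feasible region of (4.1) is convex. Every local minimum and every KKT point of (4.1) is a global minimum.*

*Proof:* Consider the segment between two feasible points. By Lemma 2, $q$ is constant on it. For constant $q$, the constraints (4.1b)–(4.1d) are linear, so they hold on the segment. So does (4.1e): for each $i$, either $z_i$ is constant, which makes the constraint linear, or $\Delta_i^\pm$ vanish on the whole segment by Lemma 2. Now apply Lemma 1. □

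We also obtain the line segment of potentials described in [6, Lemma 6]. Put $\theta_v=1/g_v$.

**Corollary 1.** *If $G$ is connected, the potentials of any two feasible points of (4.1) differ by a multiple of $\theta$. Hence all feasible potential vectors lie on one line segment.*

*Proof:* In the proof of Lemma 2, $q=\hat q$ gives $u_v-u_w=0$ on every arc. So all $u_v$ have a common value $t$, and $\hat\pi=\pi+t\theta$. The bounds confine $t$ to a bounded interval. □

### 4.2 The Slack Values

If only solutions without arc slack are admitted, then $d_V=Aq-s$ is unique by Lemma 2. In [6, Lemma 5(1)] the node slacks are asserted to be unique among all KKT points of (4.1). This fails when arc slacks are present.

*Example 1.* Take the path $1\to2\to3$ with $\Phi_e(t)=t|t|$, $\gamma_e=1$, $s=(2,0,-2)$, and bounds $0\le q_e\le1$, $0\le\pi_v\le2$. For $\tau\in[0,1]$ let
$$q=(1,1),\quad\pi=(2,1,0),\quad\Delta^-_{12}=\Delta^-_{23}=\tau,\quad\Delta_1^-=\Delta_3^+=1-\tau,$$
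with all other slacks zero. These points are feasible and have value 2. They are optimal: every feasible point has $q=(1,1)$, so (4.1c) gives $d_1+d_{12}=-1$ and $d_3-d_{23}=1$.

They are also KKT points. Use the multiplier $\mu=(1,0,-1)$ for $s-A(q-d_E)+d_V=0$, and the multiplier 1 for each upper flow bound. Use $1\pm\mu_v$ for $\Delta_v^\pm\ge0$, use $1\pm1$ for $\Delta_e^\pm\ge0$, and use zero for all other constraints.

## 5 Relaxing the Domain

The domain relaxation of [6] keeps the network equations and softens the bounds:
$$\min\Bigl\{\sum_{i\in I}\Delta_i:\ (3.1),\ \ \underline z_i-\Delta_i\le z_i\le\overline z_i+\Delta_i,\ \ \Delta_i\ge0\ \ \forall\, i\in I\Bigr\}. \tag{5.1}$$

### 5.1 The Feasible Region

The following contains [6, Theorem 1].

**Theorem 2.** *Under the assumptions of Section 3, let $G$ be connected. All feasible points of (5.1) have the same flow, and their potentials lie on a line with direction $\theta$. The feasible region is convex, and every local minimum and every KKT point is a global minimum.*

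*Proof:* Any two solutions of (3.1), with zero slacks, are feasible for an instance of (4.1) with sufficiently wide bounds. Lemma 2 and Corollary 1 give the claims on flows and potentials. With $q$ fixed, all constraints of (5.1) are linear, so Lemma 1 applies. □

### 5.2 Convergence of Potential Adjustment

In this subsection $G$ is connected with $n\ge2$ nodes, $\sum_vs_v=0$, all $\gamma_e$ equal 1, and the arc laws are (3.2). Put $r=1+\max_ek_e$.

Every $\pi$ induces a flow $q_e=\Phi_e^{-1}(\pi_v-\pi_w)$ and node errors $\varepsilon=s-Aq$, which sum to zero. The total error is $\mathcal E=\|\varepsilon\|_1$. To *update* a node of positive error is to raise its potential until its error is zero.

Algorithm 1 of [6] starts from any potentials and repeats the following *sweep* while $\mathcal E>0$. It visits each node once, beginning with a node of largest error and always continuing with a neighbor of some visited node. A node is updated if its error is positive when it is visited. Let $\mathcal E_j$ be the total error after $j$ sweeps. Constants below may depend on the instance and on the starting potentials.

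This is a nonlinear Gauss–Seidel method. For earlier work on such methods see Porsching [12], Osiadacz [9], Bertsekas and El Baz [1], and Bertsekas, Hosein, and Tseng [2]. The idea of following the error along a path is that of [6]. We first bound the flows by a standard cut argument.

**Lemma 3.** *Flows $q,\hat q$ induced by potentials $\pi,\hat\pi$ satisfy $|\hat q_e-q_e|\le\|A(\hat q-q)\|_1$ for every arc $e$.*

*Proof:* Let $u=\hat\pi-\pi$. If $\hat q_e\ne q_e$, then $u$ differs at the ends of $e$, so some set $U=\{v:u_v>\tau\}$ separates them. On every arc of this cut, $\hat q-q$ points out of $U$. Its absolute values on these arcs therefore sum to $\sum_{v\in U}(A(\hat q-q))_v$. □

Call $\max\{-\varepsilon_v,0\}$ the *deficit* of $v$. The deficits sum to $\mathcal E/2$.

**Lemma 4.** *No deficit ever increases. There is $c>0$ such that an update of a node with error $x$ raises its potential, and the error of each of its neighbors, by at least $cx^r$.*

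*Proof:* Suppose the potential rises by $h$. Each incident arc then carries an additional amount $a_e>0$ away from the node, and $\sum_e a_e=x$. So no deficit increases, and neither does $\mathcal E$.

By Lemma 3, each flow stays within $2\mathcal E_0$ of its initial value. For $t\le t+a$ in these bounded ranges, there are constants $m,\Lambda>0$ with
$$m\,a^r\le\Phi_e(t+a)-\Phi_e(t)\le\Lambda a. \tag{5.2}$$
Indeed, the middle term equals $\alpha_e(k_e+1)\int_t^{t+a}|\tau|^{k_e}\,d\tau\ge2\alpha_e(a/2)^{k_e+1}$, and both $a$ and the integrand are bounded.

Some $a_e$ is at least $x/|E|$, so $h\ge m(x/|E|)^r$. Every $a_e$ is at least $h/\Lambda$. □

Part (a) of the next theorem is [6, Theorem 2], which asserts the estimate for some constants $k$ and $C$.

**Theorem 3.** *Under the assumptions of this subsection:*

*(a) There is $C>0$ such that every sweep satisfies*
$$\mathcal E_{j+1}\le\mathcal E_j-C^n\Bigl(\frac{\mathcal E_j}{2n}\Bigr)^k,\qquad k=r^{n-1}.$$

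*(b) If $r>1$, then $O(\eta^{1-r})$ sweeps suffice to reach $\mathcal E\le\eta$, as $\eta\to0$.*

*Proof:* (a) The sweep removes a total deficit of $D=(\mathcal E_j-\mathcal E_{j+1})/2$. Let $x_v$ be the error of $v$ just before its update, with $x_v=0$ if $v$ is not updated. If $v$ is visited before its neighbor $w$, then
$$x_w\ge c\,x_v^r-D, \tag{5.3}$$
since $w$ receives at least $cx_v^r$ and its deficit absorbs at most $D$.

Just before the last update of the sweep, some node $w^*$ has a positive deficit. It has had one throughout, so $x_{w^*}=0$. Every node but the first has a neighbor visited earlier. Hence there is a path $w_0,\dots,w_\ell=w^*$, with $\ell\le n-1$, that starts at the first node and respects the order of visits.

Put $t_0=\mathcal E_j/(2n)\le x_{w_0}$ and $t_{i+1}=\frac c2t_i^r$. We may take $c$ so small that $\frac c2\mathcal E_0^{r-1}\le1$. Then the $t_i$ are positive and nonincreasing. If $D<t_{n-1}$, then (5.3) gives inductively $x_{w_i}\ge2t_i-D\ge t_i$ for $1\le i\le\ell$, contradicting $x_{w^*}=0$. Therefore
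$$D\ge t_{n-1}=(c/2)^{1+r+\dots+r^{n-2}}\,t_0^k.$$
Let $C$ be the $n$-th root of the coefficient of $t_0^k$.

(b) Suppose $\mathcal E_{j+N}>\mathcal E_j/2$. Some node still has a deficit, so its potential has not moved. By Lemma 3 and (5.2), these $N$ sweeps change the potential difference on each arc by at most $2\Lambda\mathcal E_j$. Thus they raise $\sum_v\pi_v$ by at most $2n^2\Lambda\mathcal E_j$.

By Lemma 4, the first update of each sweep raises this sum by at least $c(\mathcal E_j/(4n))^r$. So $N\le K\mathcal E_j^{1-r}$ for a constant $K$. Consequently, at most $1+K(2^i\eta)^{1-r}$ sweeps start with an error in $(2^i\eta,2^{i+1}\eta]$. Sum over the $i\ge0$ with $2^i\eta<\mathcal E_0$. □

The proof in [6] suggests an exponent $k\le r$ in (a). It obtains this value by iterating the bound $x\mapsto Cx^k$ as $C\cdot Cx^k$ instead of $C(Cx^k)^k$. We do not claim this smaller exponent for a single sweep, but (b) gives the number of sweeps that $k=r$ would imply. If $C$ is to be uniform over bounded supplies, then exponential growth of $k$ is unavoidable.

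*Example 2.* Take a path $0\to1\to\dots\to\ell$, attach a leaf to each node $i<\ell$, and let $\Phi_e(t)=t|t|$. Start from $\pi_i=\ell-i$, giving each leaf the potential of its neighbor. Let $s_0=-s_\ell=1+\eta$, with all other supplies zero. The only nonzero errors are $\eta$ at node $0$ and $-\eta$ at node $\ell$.

If node $i<\ell$ has error $x$ and rises by $h$ in the first sweep, its leaf receives $\sqrt h\le x$. So node $i+1$ receives $\sqrt{1+h}-1\le x^2$. The sweep therefore reduces $\mathcal E_0=2\eta$ by at most $2\eta^{2^\ell}$. An estimate as in (a), with $C>0$ and $k$ fixed as $\eta\to0$, requires $k\ge2^\ell=2^{(n-1)/2}$.

## 6 Conclusions

For strictly increasing arc laws and positive height factors with product one around every cycle, identity (4.2) accounts for the convexity of both relaxations. Its first sum forces the flow to be unique, and its second sum keeps complementarity intact between any two feasible points. Global optimality then follows from the linearity of the objective, even though the optimal slacks need not be unique. The particular form (3.2) of the arc laws was used only for the rate of the algorithm.
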